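# First order error estimates for interior point methods in state constrained Neumann boundary control

Claude

*Autonomous unpublished manuscript*

**Abstract** The error estimate of Hinze and Schiela for discretized interior point methods in state constrained elliptic control is refined and combined with a new regularity theorem for Neumann boundary control. The domain and the coefficients are smooth, the principal part is symmetric, and a bound of class $W^{2,\infty}$ is imposed on the state in the whole domain. For desired states in $L^s$ with $s>d$, linear finite elements on quasi-uniform fitted meshes are shown to converge with order $h|\log h|$ in dimensions $d=2$ and $d=3$. The estimate is uniform in the barrier parameter and includes the unregularized problem. The earlier result was $h^{1/2-\varepsilon}$ and required $d=2$. An example with smooth data shows that the power of $h$ cannot be increased.

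**Keywords** Neumann boundary control · Pointwise state constraints · Interior point method · Error estimates · Regularity of multipliers

## 1 Introduction and problem setting

On a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, with boundary $\Gamma$, we study the problem

$$\min_{w\in U}\ J(w)=\frac12\|Sw-y_0\|_{L^2}^2+\frac\alpha2\|w\|_U^2\quad\text{subject to}\quad Sw\le\psi\ \text{ a.e. in }\Omega. \tag{1.1}$$

The data are $\alpha>0$, $y_0\in L^2(\Omega)$ and $\psi\in W^{2,\infty}(\Omega)$, and $U$ is a Hilbert space. The state $Sw$ lies in a closed space $V$ with $H_0^1(\Omega)\subset V\subset H^1(\Omega)$. It solves $a(Sw,v)=\langle Bw,v\rangle$ for all $v\in V$, where $B:U\to V'$ is linear and bounded, and

$$a(y,v)=\int_\Omega\Big(\sum_{i,j}a_{ij}y_{x_i}v_{x_j}+\sum_i b_iy_{x_i}v+cyv\Big)\,dx$$

is uniformly elliptic, has bounded coefficients and is coercive on $V$. Our abstract error estimates hold in this generality. The convergence rates concern the following case.

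**Assumption 1.1** The boundary and the coefficients are of class $C^\infty$, and $a_{ij}=a_{ji}$. Moreover $V=H^1(\Omega)$, $U=L^2(\Gamma)$ and $\langle Bw,v\rangle=\int_\Gamma wv$.

**Definition 1.2** Fix $k\ge1$. For $0<\mu\le1$ and $t>0$ let

$$l_\mu(t)=-\mu\log t\quad(k=1),\qquad l_\mu(t)=\frac{\mu^k}{(k-1)t^{k-1}}\quad(k>1),$$

and let $l_\mu(t)=\infty$ for $t\le0$. Let $l_0(t)=0$ for $t\ge0$ and $l_0(t)=\infty$ for $t<0$. For $t>0$ we write $\beta(t)=-l_\mu'(t)=(\mu/t)^k$.

The barrier problem is

$$\min_{w\in U}\ J(w)+b(Sw),\qquad b(v)=\int_\Omega l_\mu(\psi-v)\,dx. \tag{1.2}$$

For $\mu=0$ it coincides with (1.1). Its solution is denoted by $u^\mu$, and $y^\mu=Su^\mu$.

Given a finite dimensional space $V_h\subset V\cap W^{1,\infty}(\Omega)$, define the Ritz projection $R_h$ by $a(v-R_hv,v_h)=0$ for all $v_h\in V_h$, and put $S_h=R_hS$. Replacing $S$ by $S_h$ in (1.2) gives the variational discretization [11], with solution $u_h^\mu$ and state $y_h^\mu=S_hu_h^\mu$.

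Hinze and Schiela assume a Slater condition, boundedness of $S:U\to W^{1,q}(\Omega)$ for some $q>d$, and uniform convergence $S_hw\to Sw$ for each $w$. Their main result [12, Theorem 3.3] is

$$\|u^\mu-u_h^\mu\|_U\le C\big(\|(S-S_h)u^\mu\|_\infty+\|(S-S_h)u_h^\mu\|_\infty\big)^{1/2} \tag{1.3}$$

with $C$ independent of $\mu$. For boundary control on smooth planar domains it yields the order $h^{1/2-\varepsilon}$ [12, Corollary 4.5]. It does not apply to boundary control for $d=3$, where $S$ does not map into $L^\infty(\Omega)$. Our purpose is to double this order and to include $d=3$.

In Sect. 2 we prove that, under Assumption 1.1 and for $y_0\in L^s(\Omega)$ with $s>d$, the states $y^\mu$ are bounded in the Zygmund class $C_*^2(\overline\Omega)$ uniformly in $\mu$. In Sect. 3 we replace the second term in (1.3) by a residual of the continuous solution, which enters linearly. This needs no mapping property of $S$ into $L^\infty$. In Sect. 4 we deduce, for linear elements on quasi-uniform fitted meshes and uniformly for $0\le\mu\le1$,

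$$\|u^\mu-u_h^\mu\|_{L^2(\Gamma)}+\|y^\mu-y_h^\mu\|_{H^1}\le C\begin{cases}h|\log h|,& y_0\in L^s(\Omega),\ s>d,\ d=2,3,\\ h|\log h|^{5/4},& y_0\in L^2(\Omega),\ d=2,\\ (h|\log h|)^{6/7},& y_0\in L^2(\Omega),\ d=3.\end{cases} \tag{1.4}$$

Nothing is assumed about the active set or about boundedness of the controls. Section 5 derives the coupling of $\mu$ and $h$. Section 6 shows that the power of $h$ in the first two lines is optimal. Whether a logarithm is needed remains open.

We briefly place these results among related work. For distributed control, the analysis of Deckelnick and Hinze [7] was improved to first order, up to logarithms, by Casas, Mateos and Vexler [5]; see also Brenner, Gedicke and Sung [3]. The idea of gaining accuracy from hidden regularity of the multiplier is taken from [5]. We claim no new rates for distributed control.

For boundary control, Krumbiegel, Meyer and Rösch [14] and Mateos and Neitzel [16] impose the constraint on an interior subdomain, where the states are smooth. Gong and Tan [9] allow constraints in the whole domain, but replace the control cost by an energy norm. Neumann control without state constraints is analyzed by Pfefferer and Vexler [17]. Schiela developed the function space theory of barrier methods [20] and optimality conditions for states of low regularity [21]. For Neumann controls in $L^2(\Gamma)$ and constraints reaching the boundary, we know of no earlier improvement of the rate in [12].

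Throughout, $(\cdot,\cdot)$ is the inner product of $L^2(\Omega)$. For a measure $\lambda$ we write $\langle\lambda,v\rangle=\int v\,d\lambda$, and $\|\lambda\|$ is its total variation. Constants $c,C>0$ never depend on $\mu$ or $h$.

## 2 The barrier problem and its regularity

We start with a version of the optimality conditions of [12, 20] which covers all auxiliary problems needed below. Let $m\ge0$ be a finite measure with support $X\subset\overline\Omega$, and put $b_m(v)=\int l_\mu(\psi-v)\,dm$ for $v\in C(X)$.

**Lemma 2.1** *Let $F:U\to L^2(\Omega)$ be linear and bounded, and let $w\mapsto Fw|_X$ be bounded into $C(X)$. Suppose that $F\hat u\le\psi-\tau$ on $X$ for some $\hat u\in U$ and $\tau>0$. Then*

$$\tfrac12\|Fw-y_0\|_{L^2}^2+\tfrac\alpha2\|w\|_U^2+b_m(Fw)$$

*has a unique minimizer $u$. With $y=Fu$ and $g=\psi-y$, there is a measure $\lambda\in\partial b_m(y)$ on $X$ such that*

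$$\alpha(u,w)_U+(y-y_0,Fw)+\langle\lambda,Fw\rangle=0\qquad\forall w\in U. \tag{2.1}$$

*It satisfies $\lambda\ge0$, $\lambda=\beta(g)\,m$ on $\{g>0\}$, and*

$$\|u\|_U+\|\lambda\|\le C,\qquad\langle\lambda,g\rangle\le C\mu. \tag{2.2}$$

*Here $C$ depends only on $\alpha,k,\tau$ and on upper bounds for $m(X)$, $\|y_0\|_{L^2}$, $\|\hat u\|_U$ and $\|F\hat u\|_{L^2}$.*

*Proof* The functional $b_m$ is convex, lower semicontinuous by Fatou's lemma, and continuous at $F\hat u$. Strong convexity gives a unique minimizer. The sum and chain rules [8, Propositions I.5.6 and I.5.7] give (2.1).

Since $b_m$ is nondecreasing, $\lambda\ge0$. Differentiating $b_m$ at $y$ in directions with compact support in $\{g>0\}$ identifies $\lambda$ on that set. Hence $\langle\lambda,g\rangle=0$ for $\mu=0$. For $\mu>0$, Hölder's inequality gives

$$\langle\lambda,g\rangle=\mu\int_{\{g>0\}}\beta(g)^{1-1/k}\,dm\le\mu\,m(X)^{1/k}\|\lambda\|^{1-1/k}.$$

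Taking $w=u-\hat u$ in (2.1) and using $y-F\hat u\ge\tau-g$ on $X$, we find

$$\tfrac\alpha2\|u\|_U^2+\tau\|\lambda\|\le\tfrac\alpha2\|\hat u\|_U^2+\tfrac12\|F\hat u-y_0\|_{L^2}^2+\langle\lambda,g\rangle.$$

These two inequalities imply (2.2). □

### 2.1 Reduction to the boundary

Assumption 1.1 is in force for the rest of Sect. 2. Let $A$ be the differential operator associated with $a$, and let $\partial_A$ be its conormal derivative. Let $\nu$ be the outer unit normal and $\delta(x)=\operatorname{dist}(x,\Gamma)$.

We denote by $\mathcal H\phi$ the solution of $Av=0$, $v|_\Gamma=\phi$, and by $\Lambda\phi=\partial_A\mathcal H\phi$ the Dirichlet-to-Neumann operator. Coercivity makes $\Lambda$ invertible, and $S=\mathcal H\Lambda^{-1}$. The Hölder–Zygmund spaces are denoted by $C_*^\sigma$. Thus $C_*^{3/2}=C^{1,1/2}$, and functions in $C_*^2$ have a gradient with modulus of continuity $O(r|\log r|)$.

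We use three classical facts.

**(E1)** The operator $\mathcal H$ is bounded from $H^\sigma(\Gamma)$ to $H^{\sigma+1/2}(\Omega)$ for $\sigma\ge-1/2$, and from $C_*^\sigma(\Gamma)$ to $C_*^\sigma(\overline\Omega)$ for $\sigma>1$. See [10, 22].

**(E2)** The Poisson kernel $P$ and the Dirichlet Green function $G$ of $A$ satisfy

$$c\,\frac{\delta(x)}{|x-\xi|^d}\le P(x,\xi)\le C\,\frac{\delta(x)}{|x-\xi|^d},\qquad 0\le G(x,z)\le C\,\frac{\delta(z)}{|x-z|^{d-1}}.$$

See [6] for the Laplacian and [1, 13] for the comparison with general operators. No sign condition on the zero order coefficient is needed. Indeed, coercivity gives the maximum principle and $\mathcal H1>0$ on $\overline\Omega$, and conjugation with $\mathcal H1$ removes that coefficient.

**(E3)** The operators $\Lambda$ and $\Lambda^{-1}$ are classical pseudodifferential operators of orders $1$ and $-1$. With $\mathbf a=(a_{ij})$, the principal symbol of $\Lambda$ at a tangential covector $\zeta$ is $\sqrt{q(\zeta)}$, where

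$$q(\zeta)=(\mathbf a\nu\cdot\nu)(\mathbf a\zeta\cdot\zeta)-(\mathbf a\nu\cdot\zeta)^2.$$

Operators of order $j$ map $H^\sigma$ to $H^{\sigma-j}$ and $C_*^\sigma$ to $C_*^{\sigma-j}$, and $L^\infty\subset C_*^0$. See [10, Chap. 11] and [22, Chaps. 7 and 13].

The form $\alpha q$ is positive definite, so it is dual to a Riemannian metric on $\Gamma$. Let $L$ be the Laplace–Beltrami operator of this metric. By (E3),

$$\alpha\Lambda^*\Lambda=-L+\mathcal R,\qquad\|\mathcal R\phi\|_\infty\le C\|\phi\|_{C^{1,1/2}(\Gamma)}, \tag{2.3}$$

because $\mathcal R$ has order one.

Near $\Gamma$ we use the coordinates $(\xi,t)=\xi-t\nu(\xi)$, with $\xi\in\Gamma$ and $0\le t\le2t_0$. Here $t_0$ is so small that these coordinates are smooth and $t=\delta$. We let $L$ act in the variable $\xi$.

**Lemma 2.2** *If $\phi\in C_*^2(\Gamma)$ and $L\phi\in L^\infty(\Gamma)$, then*

$$|L\mathcal H\phi-\mathcal HL\phi|\le C\|\phi\|_{C^{1,1/2}(\Gamma)}\qquad\text{in }\{0<\delta\le t_0\}.$$

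*Proof* We can approximate $\phi$ in $C^{1,1/2}$ by smooth functions, and both terms on the left then converge at every interior point. So let $\phi$ be smooth with $\|\phi\|_{C^{1,1/2}}=1$, and put $y=\mathcal H\phi$.

By (E1), $y$ differs from its first order Taylor polynomial at $x$ by $O(\delta(x)^{3/2})$ on the ball $B_{\delta(x)/2}(x)$. Interior estimates for this difference give $|\nabla^jy|\le C\delta^{-3/2}$ for $j\le3$.

Let $\chi(t)$ be a smooth cutoff which equals one on $[0,t_0]$ and vanishes near $2t_0$. The function $v=\chi Ly-\mathcal HL\phi$ vanishes on $\Gamma$, and $Av=[A,\chi L]y$. The commutator is a differential operator of order at most three. Hence (E2) gives

$$|v(x)|\le C\int_\Omega\delta(z)^{-1/2}|x-z|^{1-d}\,dz.$$

Since $\int_{B_r(x)\cap\Omega}\delta^{-1/2}\le Cr^{d-1/2}$, summation over dyadic annuli bounds this integral uniformly in $x$. □

For a function on $\Omega$, or a measure with compact support in $\Omega$, we write

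$$\mathcal H^*\lambda(\xi)=\int_\Omega P(x,\xi)\,d\lambda(x).$$

This is the balayage of $\lambda$ onto $\Gamma$. By (E2) and Hölder's inequality,

$$\|\mathcal H^*\lambda\|_{L^1(\Gamma)}\le C\|\lambda\|,\qquad\|\mathcal H^*f\|_\infty\le C_s\|f\|_{L^s(\Omega)}\quad(s>d). \tag{2.4}$$

We set

$$N=1+\|\mathcal H^*y_0\|_{L^\infty(\Gamma)}.$$

Thus $N<\infty$ if $y_0\in L^s(\Omega)$ with $s>d$. In estimates which display $N$, the constants depend on $y_0$ only through an upper bound for $\|y_0\|_{L^2}$.

A Slater condition holds automatically. For a large constant $M_0$, the control $\hat u=-M_0\Lambda1$ has the smooth state

$$S\hat u=-M_0\mathcal H1\le\psi-2. \tag{2.5}$$

### 2.2 Uniform regularity

For $d=3$ the optimal state is not yet known to be continuous. We therefore first restrict the barrier to $X_\epsilon=\{x\in\Omega:\delta(x)\ge\epsilon\}$, with $\epsilon>0$ small. By interior regularity, Lemma 2.1 applies with $F=S$ and Lebesgue measure on $X_\epsilon$.

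Until we pass to the limit, $u,y,g,\lambda$ refer to this truncated problem, and all constants are independent of $\epsilon$. Put

$$\hat\lambda=\mathcal H^*\lambda\ge0,\qquad W=\mathcal H\hat\lambda\ge0.$$

Both functions are smooth.

The next lemma is the central step. It adapts the mean value argument from the regularity theory of the obstacle problem, cf. [4], and uses Jensen's inequality to make it uniform in $\mu$.

**Lemma 2.3** *Let $K\ge1$, and suppose that for every $t\in[\epsilon,t_0]$*

$$Lg(\cdot,t)\le K-W(\cdot,t)\qquad\text{a.e. on }\Gamma. \tag{2.6}$$

*Then $\|\hat\lambda\|_\infty\le CK$, with $C$ independent of $K$, $\epsilon$ and $\mu$.*

*Proof* Let $D(\xi,r)=\{\zeta\in\Gamma:|\zeta-\xi|\le r\}$, and let $[f]_{\xi,r}$ be the mean of $f$ over this set. From (E2) we obtain

$$\int_\Gamma P((\xi,t),\zeta)\,d\xi\le C,\qquad P((\xi,t),\zeta)\ge ct^{1-d}\ \text{ if }|\xi-\zeta|\le t. \tag{2.7}$$

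*Step 1: a mean value inequality.* The heat semigroup $e^{sL}$ preserves positivity and constants. By the short time lower bound for the heat kernel [15], there is $r_1\in(0,t_0]$ such that

$$e^{sL}f(\xi)\ge c\,[f]_{\xi,r}\qquad\text{for }f\ge0,\quad r\le r_1,\quad r^2/2\le s\le r^2.$$

For $t\in[\epsilon,t_0]$ the function $g(\cdot,t)$ is nonnegative and belongs to $W^{2,\infty}(\Gamma)$. Inserting (2.6) into $e^{r^2L}g-g=\int_0^{r^2}e^{sL}Lg\,ds$ gives

$$e^{r^2L}g+\int_0^{r^2}e^{sL}W\,ds\le g+Kr^2.$$

Consequently, for $r\le r_1$,

$$[g(\cdot,t)]_{\xi,r}+r^2\,[W(\cdot,t)]_{\xi,r}\le C_1\big(g(\xi,t)+Kr^2\big). \tag{2.8}$$

*Step 2: choice of a scale.* Fix $\xi_0\in\Gamma$. Put $r_0=r_1/8$ and $Q_r=D(\xi_0,r)\times[\epsilon,r]$. Let $r$ be the largest of the numbers $2^{-j}r_0$, $j\ge0$, for which

$$g>Kr^2\quad\text{on }Q_r. \tag{2.9}$$

Such a number exists because $Q_r$ is empty for $r<\epsilon$. We claim that

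$$\hat\lambda(\xi_0)\le Cr^{1-d}\int_{D(\xi_0,4r)}\hat\lambda. \tag{2.10}$$

*Step 3: proof of (2.10).* Let $x\in X_\epsilon\setminus Q_r$. Then $|x-\xi_0|\ge r/2$, so $|x-\zeta|\le3|x-\xi_0|$ for $\zeta\in D(\xi_0,r)$. By (E2), $P(x,\xi_0)\le CP(x,\zeta)$ for these $\zeta$. Integrating in $x$ and averaging in $\zeta$ gives

$$\int_{X_\epsilon\setminus Q_r}P(x,\xi_0)\,d\lambda(x)\le C\,[\hat\lambda]_{\xi_0,r}.$$

For $\mu=0$ we have $\lambda(Q_r)=0$, and (2.10) follows.

Now let $\mu>0$, and set $\beta(0)=\infty$. The set $\{g=0\}\cap X_\epsilon$ has Lebesgue measure zero. Hence $\lambda\ge\beta(g)\,dx$ on $X_\epsilon$, with equality on $Q_r$.

For $(\xi,t)\in Q_r$, (2.8) and (2.9) give $[g(\cdot,t)]_{\xi,r}\le2C_1g(\xi,t)$. The function $\beta$ is decreasing, convex and homogeneous of degree $-k$. Therefore

$$\beta(g(\xi,t))\le(2C_1)^k\,\beta\big([g(\cdot,t)]_{\xi,r}\big)\le(2C_1)^k\,[\beta(g(\cdot,t))]_{\xi,r}\le Cr^{1-d}\int_{D(\xi_0,2r)}\beta(g(\zeta,t))\,d\zeta.$$

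The last expression does not depend on $\xi$. We multiply by $P((\xi,t),\xi_0)$, integrate over $Q_r$ and use the first bound in (2.7). This yields

$$\int_{Q_r}P(x,\xi_0)\,d\lambda(x)\le Cr^{1-d}\lambda(Q_{2r}).$$

For $(\xi,t)\in Q_{2r}$ we have $D(\xi,t)\subset D(\xi_0,4r)$. The second bound in (2.7) and Fubini's theorem thus give $\lambda(Q_{2r})\le C\int_{D(\xi_0,4r)}\hat\lambda$. This proves (2.10).

*Step 4: conclusion.* If $r=r_0$, then (2.10), (2.4) and (2.2) show that $\hat\lambda(\xi_0)\le C$.

Otherwise the maximality of $r$ provides $(\xi_1,t_1)\in Q_{2r}$ with $g(\xi_1,t_1)\le4Kr^2$. Applying (2.8) at this point with radius $8r$ gives $[W(\cdot,t_1)]_{\xi_1,8r}\le CK$. For $\zeta\in D(\xi_0,4r)$ we have $D(\zeta,t_1)\subset D(\xi_1,8r)$. So by (2.7),

$$\int_{D(\xi_1,8r)}W(\xi,t_1)\,d\xi=\int_\Gamma\hat\lambda(\zeta)\int_{D(\xi_1,8r)}P((\xi,t_1),\zeta)\,d\xi\,d\zeta\ge c\int_{D(\xi_0,4r)}\hat\lambda.$$

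Together with (2.10) this gives $\hat\lambda(\xi_0)\le CK$. □

**Theorem 2.4** *Let Assumption 1.1 hold and let $N<\infty$. For every $\mu\in[0,1]$, problem (1.2) has a unique solution, and*

$$\|y^\mu\|_{C_*^2(\overline\Omega)}+\|y^\mu\|_{H^2}^2\le CN. \tag{2.11}$$

*There is a nonnegative measure $\lambda^\mu\in\partial b(y^\mu)$ on $\overline\Omega$ such that*

$$\alpha(u^\mu,w)_U+(y^\mu-y_0,Sw)+\langle\lambda^\mu,Sw\rangle=0\qquad\text{whenever }Sw\in C(\overline\Omega), \tag{2.12}$$

$$\|u^\mu\|_U+\|\lambda^\mu\|\le C,\qquad\langle\lambda^\mu,\psi-y^\mu\rangle\le C\mu, \tag{2.13}$$

$$\langle\lambda^\mu,\mathcal H\theta\rangle\le CN\|\theta\|_{L^1(\Gamma)}\qquad\forall\theta\in C(\Gamma). \tag{2.14}$$

*Proof* Consider the truncated problem and put $\phi=y|_\Gamma$. Testing (2.1) with $w=\Lambda\theta$, $\theta\in C^\infty(\Gamma)$, gives

$$\alpha\Lambda^*\Lambda\phi=-\hat\lambda-\mathcal H^*(y-y_0). \tag{2.15}$$

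By (2.2), $y$ is bounded in $H^1(\Omega)\subset L^4(\Omega)$. So (2.4) yields $\|\mathcal H^*(y-y_0)\|_\infty\le CN$. It follows from (E3) that $\phi\in C_*^2(\Gamma)$, with

$$\|\phi\|_{C_*^2}\le C(\|\hat\lambda\|_\infty+N)<\infty. \tag{2.16}$$

By (2.3) and (2.15),

$$L\phi=\hat\lambda+\mathcal H^*(y-y_0)+\mathcal R\phi.$$

We apply $\mathcal H$ to this identity and use Lemma 2.2 and $|L\psi|\le C$. The result is (2.6) with $K=C(N+\|\phi\|_{C^{1,1/2}})$. Lemma 2.3, (2.16) and Ehrling's inequality now give

$$\|\hat\lambda\|_\infty+\|\phi\|_{C_*^2}\le C\big(N+\|\phi\|_{C^{1,1/2}}\big)\le CN+\tfrac12\|\phi\|_{C_*^2}+C\|\phi\|_{L^2(\Gamma)}.$$

Hence $\|\hat\lambda\|_\infty+\|\phi\|_{C_*^2}\le CN$. Furthermore $\|\hat\lambda\|_{L^2}^2\le\|\hat\lambda\|_{L^1}\|\hat\lambda\|_\infty\le CN$ and $\|\mathcal H^*(y-y_0)\|_{L^2}\le C$. So (2.15) also gives $\|\phi\|_{H^2}^2\le CN$.

In view of (E1), Lemma 2.1 and the identity $\langle\lambda,\mathcal H\theta\rangle=\int_\Gamma\hat\lambda\theta$, the truncated solutions satisfy (2.11)–(2.14).

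We now restore the index $\epsilon$ and write $b_\epsilon$ for the barrier integral over $X_\epsilon$. Along a sequence $\epsilon\to0$ we have $y_\epsilon\to y^\mu$ in $C^1(\overline\Omega)$ and $u_\epsilon=\partial_Ay_\epsilon\to u^\mu$ uniformly, and $\lambda_\epsilon\to\lambda^\mu$ weakly-$*$ as measures on $\overline\Omega$. The limits satisfy $y^\mu=Su^\mu$ and (2.11)–(2.14).

Fatou's lemma gives $b(y^\mu)\le\liminf b_\epsilon(y_\epsilon)$. If $v\in L^2(\Omega)$ and $b(v)<\infty$, then $l_\mu(\psi-v)$ is integrable, so $b_\epsilon(v)\to b(v)$. We may therefore pass to the limit in

$$J(u_\epsilon)+b_\epsilon(y_\epsilon)\le J(w)+b_\epsilon(Sw),\qquad b_\epsilon(y_\epsilon)+\langle\lambda_\epsilon,v-y_\epsilon\rangle\le b_\epsilon(v),$$

where $w\in U$ and $v\in C(\overline\Omega)$. Thus $u^\mu$ solves (1.2) and $\lambda^\mu\in\partial b(y^\mu)$. Uniqueness follows from strict convexity. □

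## 3 Error analysis for the discrete barrier problem

We return to the general setting of Sect. 1 and impose only the following condition.

**Assumption 3.1** There are $\hat u\in U$ and $\tau,h_0>0$ such that $S_h\hat u\le\psi-\tau$ on $\overline\Omega$ for $h\le h_0$.

### 3.1 Exact integration of the barrier

Lemma 2.1, with $F=S_h$ and Lebesgue measure, provides multipliers $\lambda_h^\mu\in\partial b(y_h^\mu)$ with $\|\lambda_h^\mu\|\le C$.

For $u\in U$ with state $y=Su$ and a measure $\lambda$ on $\overline\Omega$, we define the residual in the discrete optimality condition by

$$\varrho_h(w)=\alpha(u,w)_U+(y-y_0,S_hw)+\langle\lambda,S_hw\rangle,\qquad\eta_h=\sup_{\|w\|_U\le1}\varrho_h(w).$$

**Theorem 3.2** *Let Assumption 3.1 hold. Let $u\in U$ have a state $y\in C(\overline\Omega)$, and let $\lambda\in\partial b(y)$ with $\|\lambda\|\le C_0$. Then, for $h\le h_0$ and $\mu\in[0,1]$,*

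$$\|u-u_h^\mu\|_U\le C\big(\|y-R_hy\|_\infty^{1/2}+\|y-R_hy\|_{L^2}+\eta_h\big), \tag{3.1}$$

$$\|y-y_h^\mu\|_{H^1}\le\|y-R_hy\|_{H^1}+C\|u-u_h^\mu\|_U. \tag{3.2}$$

*The constant depends on $(u,\lambda)$ only through $C_0$.*

*Proof* We omit the index $\mu$. Subtract the discrete equation (2.1) from the definition of $\varrho_h$ and take $w=u-u_h$. Since $S_hw=(y-y_h)-(y-R_hy)$, we obtain

$$\begin{aligned}&\alpha\|u-u_h\|_U^2+\|y-y_h\|_{L^2}^2+\langle\lambda-\lambda_h,y-y_h\rangle\\&\qquad=\varrho_h(u-u_h)+(y-y_h,y-R_hy)+\langle\lambda-\lambda_h,y-R_hy\rangle.\end{aligned} \tag{3.3}$$

As in [12], the third term on the left is nonnegative because $\partial b$ is monotone. The last term on the right is at most $C\|y-R_hy\|_\infty$. Young's inequality gives (3.1). Estimate (3.2) follows from $R_hy-y_h=S_h(u-u_h)$ and coercivity. □

*Remark 3.3* If $(u,\lambda)$ satisfies the optimality condition (2.12), then

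$$\varrho_h(w)=(y-y_0,S_hw-Sw)+\langle\lambda,S_hw-Sw\rangle\qquad\text{whenever }Sw\in C(\overline\Omega). \tag{3.4}$$

Under the hypotheses of [12], inserting (3.4) into (3.3) and estimating in the maximum norm recovers (1.3). In (3.1) the same error enters without a square root, and it is only tested against the continuous multiplier. This is what allows us to exploit (2.14).

### 3.2 Numerical integration of the barrier

Now replace $b$ in the discrete problem by $b_{m_h}$, where the measures $m_h\ge0$ have uniformly bounded mass. This covers quadrature rules with positive weights. For $\mu=0$, the constraint is then imposed only on the support of $m_h$. We denote the solution and its state by $\tilde u_h^\mu$ and $\tilde y_h^\mu$.

**Theorem 3.4** *Let Assumption 3.1 hold. Let $u\in U$ have a state $y\in C(\overline\Omega)$ with $y\le\psi$. Let $\lambda\ge0$ satisfy $\|\lambda\|\le C_0$ and $\langle\lambda,\psi-y\rangle=0$. Then, for $h\le h_0$ and $\mu\in[0,1]$,*

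$$\|u-\tilde u_h^\mu\|_U^2\le C\big(\|y-R_hy\|_\infty+\|y-R_hy\|_{L^2}^2+\eta_h^2+\mu+\|(\tilde y_h^\mu-\psi)^+\|_\infty\big),$$

*and (3.2) holds for $\tilde u_h^\mu$ and $\tilde y_h^\mu$.*

*Proof* Identity (3.3) remains valid with the multiplier $\tilde\lambda_h$ from Lemma 2.1. In place of monotonicity we use (2.2):

$$\begin{aligned}\langle\lambda-\tilde\lambda_h,y-\tilde y_h\rangle&=\langle\lambda,\psi-\tilde y_h\rangle+\langle\tilde\lambda_h,\psi-y\rangle-\langle\tilde\lambda_h,\psi-\tilde y_h\rangle\\&\ge-C_0\|(\tilde y_h-\psi)^+\|_\infty-C\mu.\end{aligned}$$

The rest of the proof is unchanged. □

## 4 A-priori error estimates for boundary control

From now on Assumption 1.1 holds. As in [12, Sect. 4], we use quasi-uniform triangulations $\mathcal T_h$ of mesh size $h\le1/e$ which cover $\overline\Omega$ exactly. Elements meeting $\Gamma$ may be regular curved simplices [2]. All others are straight, and each element contains a ball of radius $\kappa h$.

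Let $V_h$ be the space of continuous linear elements and $I_h$ the nodal interpolation operator. The nodal basis functions are nonnegative. Besides the usual interpolation, inverse and Aubin–Nitsche estimates, we use two known pointwise results.

First, Schatz [18, Theorems 2.1 and 3.1] proved that, for small $h$,

$$\frac{\|v-R_hv\|_\infty}{h|\log h|}+\|v-R_hv\|_{W^{1,\infty}}\le C\inf_{v_h\in V_h}\|v-v_h\|_{W^{1,\infty}}. \tag{4.1}$$

Together with (2.5), this verifies Assumption 3.1 with $\tau=1$.

Second, by Schatz and Wahlbin [19, Corollary 5.1] there is $\kappa_1>0$ with the following property. If $\delta(x)\ge\kappa_1h$ and $B_x=B_{\delta(x)/4}(x)$, then

$$|(v-R_hv)(x)|\le Ch^2|\log h|\,\|v\|_{W^{2,\infty}(B_x)}+C\delta(x)^{-d/2}\|v-R_hv\|_{L^2(B_x)}. \tag{4.2}$$

We also need a smoothing operator on $\Gamma$. For $0<r<1$, let $\Pi_r$ be the orthogonal projection onto the eigenfunctions of $1-\Delta_\Gamma$ with eigenvalues at most $r^{-2}$. Then

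$$\|\Pi_r\theta\|_{H^{\sigma'}}\le Cr^{\sigma-\sigma'}\|\theta\|_{H^\sigma}\ \ (\sigma'\ge\sigma),\qquad\|\theta-\Pi_r\theta\|_{H^{\sigma'}}\le Cr^{\sigma-\sigma'}\|\theta\|_{H^\sigma}\ \ (\sigma'\le\sigma). \tag{4.3}$$

Applying the Gagliardo–Nirenberg inequality to each dyadic frequency block, and then the Cauchy–Schwarz inequality, gives

$$\|\Pi_r\theta\|_\infty\le C\Big(\sum_{1\le2^j\le2/r}2^{j(d-1-2\sigma)}\Big)^{1/2}\|\theta\|_{H^\sigma}. \tag{4.4}$$

**Lemma 4.1** *Let $N<\infty$, let $w\in C^\infty(\Gamma)$ with $\|w\|_{L^2(\Gamma)}\le1$, and put $e=Sw-S_hw$. For small $h$,*

$$\|e\|_{L^2}\le Ch^{3/2},\qquad\|S_hw\|_\infty\le C|\log h|^{d/2-1},\qquad\int_{\overline\Omega}e^2\,d\lambda^\mu\le CNh^2|\log h|^2.$$

*Proof* Write $\lambda=\lambda^\mu$ and $v=Sw=\mathcal H\theta$, where $\|\theta\|_{H^1(\Gamma)}\le C$. Split $v=v_1+v_2$ with $v_1=\mathcal H\Pi_h\theta$ and $v_2=\mathcal H\theta_2$, where $\theta_2=\theta-\Pi_h\theta$. By (E1) and (4.3),

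$$h^2\|v_1\|_{H^2}+h\|v_2\|_{H^1}+\|v_2\|_{L^2}\le Ch^{3/2},\qquad\|\theta_2\|_{L^2(\Gamma)}\le Ch. \tag{4.5}$$

Hence $\|e\|_{L^2}\le Ch\|v-I_hv_1\|_{H^1}\le Ch^{3/2}$, which is the first assertion.

Put $e_1=v_1-R_hv=e-v_2$. Interpolation and inverse estimates give

$$\|e_1\|_{L^\infty(T)}\le Ch^{-d/2}\big(\|e_1\|_{L^2(T)}+h^2\|v_1\|_{H^2(T)}\big)$$

on each element $T$. Therefore

$$\sum_{T\in\mathcal T_h}\|e_1\|_{L^\infty(T)}^2\le Ch^{3-d}. \tag{4.6}$$

In particular $\|e_1\|_\infty\le C$. By (4.4), $\|v_1\|_\infty\le C\|\Pi_h\theta\|_\infty\le C|\log h|^{d/2-1}$. This proves the second assertion.

For the third, we first show that $\lambda$ satisfies the Carleson condition

$$\lambda\big(\overline{B_r(x)}\big)\le CNr^{d-1}\qquad\text{for }x\in\overline\Omega,\ r\ge\delta(x),\ r>0. \tag{4.7}$$

Let $\xi\in\Gamma$ be closest to $x$. Choose a continuous $\vartheta:\Gamma\to[0,1]$ which equals one on $D(\xi,6r)$ and vanishes outside $D(\xi,7r)$. If $z\in\overline\Omega$ and $|z-x|\le r$, then $\vartheta=1$ at all boundary points within distance $2\delta(z)$ of $z$. So $\mathcal H\vartheta(z)\ge c$ by (E2), and (4.7) follows from (2.14).

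*The boundary layer.* The Cauchy–Schwarz inequality gives $v_2^2\le(\mathcal H1)\,\mathcal H(\theta_2^2)$. Thus $\int v_2^2\,d\lambda\le CNh^2$ by (2.14) and (4.5).

By (4.7), every element meeting $\{\delta\le\kappa_1h\}$ has $\lambda(T)\le CNh^{d-1}$. So (4.6) bounds the integral of $e_1^2$ over this layer by $CNh^2$. The same bound follows for $e=e_1+v_2$.

*The interior.* Since $Av=0$, interior regularity gives

$$\|v\|_{W^{2,\infty}(B_x)}\le C\delta(x)^{-d/2}\|v\|_{H^2(B_{\delta(x)/2}(x))}.$$

For $\delta(x)>\kappa_1h$, (4.2) therefore implies

$$e(x)^2\le C\delta(x)^{-d}\int_{B_{\delta(x)/2}(x)}\Phi,\qquad\Phi=e^2+h^4|\log h|^2\sum_{j\le2}|\nabla^jv|^2.$$

If $z\in B_{\delta(x)/2}(x)$, then $\delta(x)/2\le\delta(z)\le3\delta(x)/2$ and $|x-z|\le\delta(z)$. Put $\Omega'=\{\delta>\kappa_1h/2\}$. Fubini's theorem and (4.7) give

$$\int_{\{\delta>\kappa_1h\}}e^2\,d\lambda\le CN\int_{\Omega'}\frac{\Phi}{\delta}\le\frac{CN}{h}\Big(\|e\|_{L^2}^2+h^4|\log h|^2\|v\|_{H^2(\Omega')}^2\Big).$$

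Finally, interior regularity for $v_2$ and (4.5) yield

$$\|v\|_{H^2(\Omega')}\le\|v_1\|_{H^2}+Ch^{-1}\|v_2\|_{H^1}\le Ch^{-1/2}.$$

This proves the third assertion. □

The main result follows by combining this lemma with Theorems 2.4 and 3.2.

**Theorem 4.2** *Let Assumption 1.1 hold with $d\in\{2,3\}$, and let $V_h$ be as above. Suppose that $N<\infty$, which is the case if $y_0\in L^s(\Omega)$ for some $s>d$. Then there are $h_0$ and $C$ such that, for all $h\le h_0$ and all $\mu\in[0,1]$,*

$$\|u^\mu-u_h^\mu\|_{L^2(\Gamma)}+\|y^\mu-y_h^\mu\|_{H^1}\le CN^{1/2}\,h|\log h|, \tag{4.8}$$

$$\|y^\mu-y_h^\mu\|_\infty\le CN\,h|\log h|^{d/2}. \tag{4.9}$$

*Proof* We apply Theorem 3.2 to $(u^\mu,\lambda^\mu)$ and write $y=y^\mu$. By (2.11) and the modulus of continuity of $\nabla y$,

$$\|y-I_hy\|_{W^{1,\infty}}\le CNh|\log h|.$$

Hence (4.1) and the $H^2$ bound in (2.11) give

$$\|y-R_hy\|_\infty\le CNh^2|\log h|^2,\qquad\|y-R_hy\|_{L^2}+h\|y-R_hy\|_{H^1}\le CN^{1/2}h^2. \tag{4.10}$$

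For smooth $w$ with $\|w\|_U\le1$, (3.4), (2.13) and Lemma 4.1 yield

$$|\varrho_h(w)|\le C\|e\|_{L^2}+\|\lambda^\mu\|^{1/2}\Big(\int e^2\,d\lambda^\mu\Big)^{1/2}\le CN^{1/2}h|\log h|.$$

Since $\varrho_h$ is continuous on $U$, density gives

$$\eta_h\le CN^{1/2}h|\log h|. \tag{4.11}$$

Now (4.8) follows from (3.1) and (3.2).

For (4.9), write $y-y_h^\mu=(y-R_hy)+S_h(u^\mu-u_h^\mu)$. Use (4.10), (4.8) and the second bound of Lemma 4.1, which extends to $L^2(\Gamma)$ by density. □

The explicit dependence on $N$ also allows us to treat desired states which are only square integrable, as in [12].

**Corollary 4.3** *Let Assumption 1.1 hold and let $y_0\in L^2(\Omega)$. For small $h$ and all $\mu\in[0,1]$,*

$$\|u^\mu-u_h^\mu\|_{L^2(\Gamma)}+\|y^\mu-y_h^\mu\|_{H^1}\le C\begin{cases}h|\log h|^{5/4},&d=2,\\(h|\log h|)^{6/7},&d=3.\end{cases}$$

*Proof* The objective in (1.2) is proper, lower semicontinuous and strongly convex, so $u^\mu$ exists. By (E1) and duality, $\theta=\mathcal H^*y_0\in H^{1/2}(\Gamma)$.

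For $0<r\le1/e$, the trace theorem provides $z_r\in H^2(\Omega)\cap H_0^1(\Omega)$ with $\partial_Az_r=-\Pi_r\theta$ and $\|z_r\|_{H^2}\le C$. Put $y_0^r=A^*z_r$, where $A^*$ is the formal adjoint of $A$. Then $\|y_0^r\|_{L^2}\le C$, and Green's formula gives $\mathcal H^*y_0^r=\Pi_r\theta$.

By (4.4), the number $N_r$ associated with $y_0^r$ satisfies

$$N_r\le C|\log r|^{1/2}\quad(d=2),\qquad N_r\le Cr^{-1/2}\quad(d=3).$$

By (4.3) and the first bound of Lemma 4.1, which does not involve $y_0$,

$$\|S^*(y_0-y_0^r)\|_U\le C\|\theta-\Pi_r\theta\|_{H^{-1}}\le Cr^{3/2},\qquad\|S_h^*(y_0-y_0^r)\|_U\le C(r^{3/2}+h^{3/2}).$$

Up to an additive constant, $y_0$ enters the continuous and discrete objectives through the linear terms $-(S^*y_0,w)_U$ and $-(S_h^*y_0,w)_U$. By strong convexity, replacing $y_0$ by $y_0^r$ changes the optimal controls by at most $C(r^{3/2}+h^{3/2})$. The same bound holds for the states in $H^1$.

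Theorem 4.2, applied to $y_0^r$, therefore bounds the error by

$$C\big(N_r^{1/2}h|\log h|+r^{3/2}+h^{3/2}\big).$$

Choose $r=h$ for $d=2$ and $r=(h|\log h|)^{4/7}$ for $d=3$. □

## 5 Coupling of the parameters

We next compare the discrete barrier solution with the solution $u^0$ of (1.1).

**Theorem 5.1** *Let the hypotheses of Theorem 4.2 hold. Let the measures $m_h\ge0$ have uniformly bounded mass, and let the support of $m_h$ contain all vertices of $\mathcal T_h$. Then, for $h\le h_0$ and $\mu\in[0,1]$,*

$$\|u^0-\tilde u_h^\mu\|_{L^2(\Gamma)}+\|y^0-\tilde y_h^\mu\|_{H^1}\le C\big(N^{1/2}h|\log h|+\mu^{1/2}\big).$$

*Proof* We have $\tilde y_h^\mu\le\psi$ at all vertices, so $\tilde y_h^\mu\le I_h\psi\le\psi+Ch^2$. By (2.13), Theorem 3.4 applies to $(u^0,\lambda^0)$. It remains to insert (4.10) and (4.11). □

Both exact integration and the trapezoidal rule are covered. Any choice

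$$\mu\le Ch^2|\log h|^2,\qquad\text{for instance }\mu\sim h^2,$$

gives the overall error $O(h|\log h|)$ in both dimensions. For comparison, the coupling $\mu\sim h$ proposed in [12] for planar boundary control guarantees $O(h^{1/2-\varepsilon})$.

## 6 An example

We close by showing that order one cannot be exceeded for the controls, even for smooth data.

**Theorem 6.1** *Let $\Omega$ be smooth, $A=-\Delta+1$ and $\alpha>0$. For every sequence of meshes as in Sect. 4 with $h\to0$, there are $\psi,y_0\in C^\infty(\overline\Omega)$ such that*

$$\limsup_{h\to0}\ h^{-1}\|u^0-u_h^0\|_{L^2(\Gamma)}>0.$$

*Proof* *Step 1: a family of data.* Let $y(x)=\sum_i\cosh x_i$ and $u=\partial_\nu y$. Then $y=Su$ and

$$|\nabla y(x)-\nabla y(x')|\ge|x-x'|. \tag{6.1}$$

Choose a smooth function $p$ with $p=-\alpha u$ and $\partial_\nu p=0$ on $\Gamma$. Green's formula gives $(Ap,Sw)=-\alpha(u,w)_U$.

Fix concentric balls $O_j$ of radius $j\rho$, $j=1,2,3$, with $\overline{O_3}\subset\Omega$. By the mean value property for $A$, there is a radial function $\omega\in C_c^\infty(B_\rho(0))$ such that $(\omega(\cdot-z),v)=v(z)$ whenever $z\in O_1$ and $Av=0$ in $\Omega$.

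For $z\in O_1$, and a constant $M>0$ to be fixed below, set

$$\psi=y+M|x-z|^2,\qquad y_0=y-Ap+\omega(\cdot-z).$$

Then

$$\alpha(u,w)_U+(y-y_0,Sw)+(Sw)(z)=0\qquad\forall w\in U. \tag{6.2}$$

Every feasible $w$ satisfies $(Sw)(z)\le y(z)$, so $J'(u)(w-u)\ge0$. Thus $u^0=u$ for every $z$. We put $E=\|u-u_h^0\|_U$ and $y_h=y_h^0$. All constants below are uniform in $z$.

*Step 2: choice of $z$.* In each element $T\subset O_1$ fix a ball $B_{\kappa h}(x_T)\subset T$. Let $Z_h$ be the set of all $z$ in the smaller balls $B_{\kappa h/2}(x_T)$ for which

$$|\nabla y(z)-\nabla R_hy(z)|\ge\kappa h/8. \tag{6.3}$$

The gradient of $R_hy$ is constant on $T$. By (6.1), the points of $T$ which violate (6.3) form a set of diameter at most $\kappa h/4$. Hence $Z_h$ contains at least three quarters of each smaller ball, and $|Z_h|\ge c$ for small $h$.

Since $O_1$ has finite measure, some point $z$ belongs to infinitely many $Z_h$. It therefore suffices to prove $E\ge ch$ for $z\in Z_h$ and small $h$. We may assume $E\le h$.

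*Step 3: the discrete active set.* By (4.2) and Lemma 4.1, $\|Sw-S_hw\|_{L^\infty(O_3)}\le Ch\|w\|_U$. Interior regularity and an inverse estimate then give

$$\|\nabla S_hw\|_{L^\infty(O_2)}\le C\|w\|_U. \tag{6.4}$$

Together with (4.1) and $E\le h$, this shows $\|\nabla(y_h-y)\|_{L^\infty(O_2)}\le C_2h$, where $C_2$ does not depend on $M$. Fix $M=4C_2/\kappa$.

Let $x$ be a point with $y_h(x)=\psi(x)$. By (4.9), $x\in O_2$ for small $h$. Since $y_h(z)\le y(z)$,

$$M|x-z|^2\le(y_h-y)(x)-(y_h-y)(z)\le C_2h|x-z|.$$

Thus $|x-z|\le\kappa h/4$, and $x$ lies in the interior of the element $T$ containing $z$.

On $T$ the function $\psi-y_h$ is nonnegative and strictly convex, so it has at most one zero. Hence $\lambda_h^0$ is a point mass of size $\gamma\in[0,C]$ at some $z_h\in T$. If $\gamma>0$, then $z_h$ is this zero and

$$\nabla y_h|_T=\nabla\psi(z_h). \tag{6.5}$$

*Step 4: location of the active point.* The functions $v(x)=e^{\pm(x-z)_i}$ solve $Av=0$. Test (6.2) and the discrete equation (2.1) with $w=\partial_\nu v$, and subtract. Using (4.1) and $\|y-y_h\|_{L^2}\le C(E+h^2)$, we obtain

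$$\big|\gamma\,e^{\pm(z_h-z)_i}-1\big|\le C(E+h^2|\log h|),\qquad i=1,\dots,d.$$

For small $h$ this forces $\gamma>0$. Taking the quotient of the two expressions $\gamma e^{\pm(z_h-z)_i}$ then gives $|z_h-z|\le C(E+h^2|\log h|)$.

Since $\nabla\psi(z)=\nabla y(z)$, we conclude from (6.3)–(6.5) that

$$\frac{\kappa h}{8}\le|\nabla\psi(z)-\nabla\psi(z_h)|+\|\nabla S_h(u_h^0-u)\|_{L^\infty(T)}\le C(E+h^2|\log h|).$$

Hence $E\ge ch$ for small $h$. □

*Remark 6.2* The lower bound persists for positive $\mu=o(h^2)$. Indeed, subtracting (2.12) for the parameters $\mu$ and $0$ and testing with $u^\mu-u^0$ gives

$$\alpha\|u^\mu-u^0\|_U^2\le\langle\lambda^\mu,\psi-y^\mu\rangle\le C\mu.$$

The same argument bounds $\|u_h^\mu-u_h^0\|_U^2$ by $C\mu$.
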